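\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pb}{\bar p}
\DeclareMathOperator{\vol}{vol}

\title{On the number of subspaces that SSC-LP can separate under missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove converse results for SSC-LP, the zero-filled sparse subspace clustering program for which Wang, Aeron and Aggarwal gave sufficient conditions. We take $L$ subspaces of dimension $d\ge2$, each carrying $N+1$ uniformly random unit vectors, and ask when a point observed at $m$ co-ordinates is represented by points of its own subspace only. Our bounds hold for every arrangement of subspaces whose bases keep rank $d$ on those co-ordinates. Suppose first that all points are observed at the same co-ordinates. For $m=d$ the average success probability is at most $1/L$, whatever $N$ is. For fixed $m>d$ the best arrangements accommodate $\Theta(N^{(m-d)/(d-1)})$ subspaces. If $\rho=N/d\to\infty$ and $\log(L\rho)=o(d)$, then $(1-o(1))\,d\log(L\rho)/\log\rho$ co-ordinates are necessary. When the other points have independent random sampling patterns and $m,d$ are fixed, we prove the bound $L=O(N^{(m-1)/(d-1)})$. An example shows that such patterns can help. For $m=d$ and composite $d\ge6$, erasing entries of the other points raises the number of separable subspaces from one to a power of $N$.
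\end{abstract}

\section{Introduction}
In this paper we ask how far the guarantees for sparse subspace clustering (SSC) \cite{EV} under missing data can be improved. Wang, Aeron and Aggarwal \cite{WAA} study SSC-LP, a linear programming form of an algorithm from \cite{YRV}. They give sufficient conditions for a point observed at $m\ge d$ co-ordinates to be represented inside its own $d$-dimensional subspace. They single out the boundary value $m=d$, and they point out two things that their analysis does not capture, namely the benefit of having more points and the average behaviour when the sampling patterns differ. We address these questions through bounds on the success probability itself, which therefore limit every possible sufficient condition.

The closest earlier results are guarantees. For complete data on uniformly random subspaces of $\R^m$, Soltanolkotabi and Cand\`es \cite[Theorem 1.2]{SC} prove success when $m>96\,d\log(L(N+1))/\log\rho$, where $\rho=N/d$ lies between a constant and $e^{d/2}$. Heckel, Tschannen and B\"olcskei \cite{HTB} show that subspaces of small affinity can be randomly projected to dimension $d$ times logarithmic factors, and they observe that the problem is ill-posed below order $d$. The Lasso analyses in \cite{CJW,TV} tolerate a missing fraction of order $(\log\rho)/d$. In contrast to these papers, we give impossibility results that hold for all arrangements at once. The difficulty is that restriction to the observed co-ordinates turns orthonormal bases into arbitrary matrices, so that norms and angles are no longer under control. In contrast to the information-theoretic analysis in \cite{PN}, where $d+1$ entries per point can suffice, our bounds concern the linear program.

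\section{Problem set-up}
Let $U_1,\dots,U_L\in\R^{n\times d}$, $d\ge2$, have orthonormal columns. Subspace $\ell$ carries the points $U_\ell a_j^{(\ell)}$, $j=0,\dots,N$, where $N\ge d$. Except in Theorem \ref{thm:det}, the coefficients $a_j^{(\ell)}$ are independent and uniform on the unit sphere $S^{d-1}$. This is the semi-random model of \cite{SC,WAA}.

Fix a set $\Omega$ of $m\ge d$ co-ordinates, and let $V_\ell\in\R^{m\times d}$ consist of the rows of $U_\ell$ in $\Omega$. As in \cite{WAA}, we assume that every $V_\ell$ has rank $d$. We call $(V_1,\dots,V_L)$ an \emph{arrangement}. When $n\ge m+d$, every family of matrices of rank $d$ occurs up to a common scale factor, which the algorithm ignores. To see this, scale so that $\|V_\ell\|\le1$ and append the rows of $(I-V_\ell^\top V_\ell)^{1/2}$.

The point to be represented is observed on $\Omega$. We follow the division into cases of \cite{WAA}. In Case I all other points are also observed on $\Omega$. In Case II ($m=d$) and Case III ($m>d$) they have their own patterns. We take these to be independent of each other and of the coefficients, with an arbitrary law that may depend on the subspace.

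\subsection{The Algorithm: SSC-LP}
Let $x\in\R^m$ be the observed part of the point. Let $y_j\in\R^m$ be the other points, zero-filled and restricted to $\Omega$, with no renormalization. SSC-LP solves the first of the two dual programs
\begin{equation}\label{eq:lp}
\min\ \|c\|_1:\ x=\sum_j c_jy_j,\qquad\qquad
\max\ \ip{\nu}{x}:\ |\ip{\nu}{y_j}|\le1\ \text{ for all } j .
\end{equation}
It does so for every point and passes the coefficients to spectral clustering. We call the point \emph{correct} if the first program is feasible and some minimizer uses only points of the same subspace. The dual certificates of \cite{WAA} establish this property. Our constructions achieve the stronger property that every minimizer is of this kind.

Let $p_\ell$ be the probability that point $0$ of subspace $\ell$, when observed on $\Omega$, is correct, and put $\pb=L^{-1}\sum_\ell p_\ell$. In Case I, $\pb$ is the expected fraction of correct points. We say that SSC-LP \emph{separates} the subspaces if $\pb>1/2$.

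The \emph{own programs} are \eqref{eq:lp} with only the points of the same subspace retained. The remaining points are \emph{foreign}. We use two standard consequences of duality.
\begin{itemize}
\item[(D1)] If the point is correct, then some solution $\nu$ of the own dual has $|\ip{\nu}{y}|\le1$ for all foreign $y$. Indeed, the full and own programs have the same value, so any solution of the full dual will do.
\item[(D2)] If some solution $\nu$ of the own dual has $|\ip{\nu}{y}|<1$ for all foreign $y$, then every minimizer uses only own points. Indeed, a feasible $c$ with a non-zero foreign entry has $\|c\|_1>\sum_jc_j\ip{\nu}{y_j}=\ip{\nu}{x}$, which is the own value.
\end{itemize}

\textbf{Notation}:
\begin{enumerate}
\item $|\cdot|$ is the Euclidean norm and $\alpha=(m-1)/(d-1)$. The positive constants $c,C$ depend only on $m$ and $d$, and may change between occurrences.
\item Let $\sigma_d(t)=\PP(|\ip{e}{a}|>t)$ for a unit vector $e$ and $a$ uniform on $S^{d-1}$. The density of $\ip{e}{a}$ is proportional to $(1-s^2)^{(d-3)/2}$, which gives the standard estimates, for $t\ge0$,
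\begin{gather}
c(1-t)_+^{(d-1)/2}\le\sigma_d(t)\le C(1-t)_+^{(d-1)/2},\label{eq:cap}\\
\sigma_d(t)\le2e^{-dt^2/2},\qquad \sigma_d(t)=e^{-(1+o(1))dt^2/2}\ \text{ if } t\to0 \text{ and } dt^2\to\infty .\label{eq:cap2}
\end{gather}
\end{enumerate}

\section{Analysis of the algorithm}

\subsection{Case I}
Here the own dual of point $0$ of subspace $\ell$ depends on $\nu$ only through $\lambda=V_\ell^\top\nu$. It reads
\begin{equation}\label{eq:own}
\max\ \ip{\lambda}{a_0^{(\ell)}}:\quad \lambda\in Q_\ell=\{\lambda\in\R^d:\ |\ip{\lambda}{a_j^{(\ell)}}|\le1,\ 1\le j\le N\}.
\end{equation}
Almost surely $Q_\ell$ is bounded and the maximizer is a unique vertex. Write it as $\lambda=R\theta$ with $R=|\lambda|$. Its law is rotation invariant, so $\theta$ is uniform on $S^{d-1}$ and independent of $R$.

We begin with the smallest number of co-ordinates that \cite{WAA} allows.

\begin{theorem}\label{thm:chance}
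In Case I with $m=d$, every arrangement satisfies $\sum_{\ell=1}^Lp_\ell\le1$, for all $N$ and $L$.
\end{theorem}

\begin{proof}
Let $T_1,\dots,T_L$ be independent copies of $T=\max_{1\le j\le N}|\ip{e}{a_j}|$, independent of the data. Fix $\ell$. If the point is correct, then by (D1) the vector $\nu=RV_\ell^{-\top}\theta$ satisfies all foreign constraints. Given $\nu$, the variables $\max_{1\le j\le N}|\ip{V_k^\top\nu}{a_j^{(k)}}|$, $k\ne\ell$, are independent and distributed as $T_k|V_k^\top\nu|$. Hence
\[
p_\ell\le\PP\big(T_k|V_k^\top V_\ell^{-\top}\theta|\le1/R\ \text{ for all }k\ne\ell\big).
\]
Put $T_0=\max_{j\ge1}|\ip{a_0^{(\ell)}}{a_j^{(\ell)}}|$. The vector $a_0^{(\ell)}/T_0$ is feasible in \eqref{eq:own}, so $R\ge\ip{\lambda}{a_0^{(\ell)}}\ge1/T_0$. Since $T_0$ has the law of $T$, the variable $1/R$ is stochastically smaller than $T_\ell$. Both are independent of $(\theta,(T_k)_{k\ne\ell})$, and therefore
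\begin{equation}\label{eq:sym}
p_\ell\le\PP\big(T_k|V_k^\top V_\ell^{-\top}\theta|\le T_\ell\ \text{ for all }k\ne\ell\big).
\end{equation}

Now condition on $T_1,\dots,T_L$ and define
\[
q_k(\nu)=T_k|V_k^\top\nu|,\qquad E_k=\{q_k\le1\},\qquad E=\bigcap_kE_k,\qquad \Gamma_\ell=\{q_\ell=\max_kq_k\}.
\]
The event in \eqref{eq:sym} says that $V_\ell^{-\top}\theta$ lies in the cone $\Gamma_\ell$. The ellipsoid $E_\ell$ is the image of the unit ball under $T_\ell^{-1}V_\ell^{-\top}$. So the conditional probability of this event is
\[
\frac{\vol(E_\ell\cap\Gamma_\ell)}{\vol(E_\ell)}=\frac{\vol(E\cap\Gamma_\ell)}{\vol(E_\ell)}\le\frac{\vol(E\cap\Gamma_\ell)}{\vol(E)} .
\]
The law of $T$ has no atoms, so the quadratic forms $q_k^2$ are almost surely distinct. The cones $\Gamma_\ell$ then overlap only in null sets, and the ratios on the right sum to one.
\end{proof}

\textbf{Implications of Theorem \ref{thm:chance}}:
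\begin{enumerate}
\item With $d$ co-ordinates $\pb\le1/L$, the success rate of a guessed label. More points do not overcome this, and no sufficient condition can hold for a larger expected fraction of the points.
\item The constant is optimal. For $V_\ell=t^{\ell-1}I$, (D2) gives $p_1\to1$ as $t\to0$.
\item The program sees only the rows in $\Omega$. The bound therefore also holds when the other points are fully observed.
\end{enumerate}

For $m>d$ we start from a deterministic necessary condition. Call a point \emph{$\delta$-isolated} if its coefficient vector has absolute inner product at most $1/(1+\delta)$ with every other coefficient vector of its subspace. Put
\[
B(m,\delta)=2m\,(9\sqrt m/\delta)^{(m-1)/2}.
\]

\begin{theorem}\label{thm:det}
In Case I let the coefficients be arbitrary unit vectors, and let $0<\delta\le1$. For every arrangement, at most $B(m,\delta)$ points of the whole data set are both correct and $\delta$-isolated.
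\end{theorem}

\begin{proof}
Let $x_i=V_\ell a_i$ be such a point. Then $\lambda=(1+\delta)a_i$ is feasible for its own dual, so the own value is at least $1+\delta$. By (D1) there is $\nu_i$ with $\ip{\nu_i}{x_i}\ge1+\delta$ and $|\ip{\nu_i}{x_j}|\le1$ for every other data point $x_j$. Lemma \ref{lem:pack} (see Appendix) bounds the number of such pairs.
\end{proof}

\begin{theorem}\label{thm:cap}
In Case I fix $m>d$, and put $\omega=L/N^{(m-d)/(d-1)}$ and $\gamma=(d-1)/(m+d-2)$. Every arrangement has $\pb\le C\omega^{-\gamma}$, and some arrangement has $\pb\ge1-C\omega^{\gamma}$.
\end{theorem}

\begin{proof}
Note that $\omega=LN^{1-\alpha}$ and $\gamma=1/(1+\alpha)$. For the upper bound we may assume $\omega\ge1$. Let $0<u\le1$ and $\delta=(u/N)^{2/(d-1)}$. By \eqref{eq:cap} and a union bound, a given point fails to be $\delta$-isolated with probability at most $Cu$. Theorem \ref{thm:det} gives
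\[
\pb\le\frac{B(m,\delta)}{LN}+Cu\le\frac{C}{\omega u^{\alpha}}+Cu .
\]
Take $u=\omega^{-\gamma}$.

For the lower bound let the $V_k$ be independent, uniformly random matrices with orthonormal columns. The vector $\nu=V_\ell\lambda$ solves the own dual and has norm $R$. By Lemma \ref{lem:samp}(a), applied to \eqref{eq:own}, and Markov's inequality, $\sigma_d(1/R)\le u/N$ except with probability $d/u$. Each foreign point is uniform on $S^{m-1}$ and independent of $\nu$. On the event just described, its conditional probability of having $|\ip{\nu}{y}|\ge1$ is $\sigma_m(1/R)\le C(u/N)^\alpha$, by \eqref{eq:cap}. So (D2) applies except with probability $d/u+C\omega u^\alpha$. Take $u=\omega^{-\gamma}$, and fix an arrangement that is at least as good as the average.
\end{proof}

\textbf{Implications of Theorem \ref{thm:cap}}:
\begin{enumerate}
\item As $N\to\infty$, the largest number of subspaces that SSC-LP separates is $\Theta(N^{(m-d)/(d-1)})$. The order is the same for any other target value of $\pb$ in $(0,1)$.
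\item Equivalently, $L$ subspaces require at least $cL^{(d-1)/(m-d)}$ points each. For $m=d+1$ this is $cL^{d-1}$.
\item No choice of orientations or singular values beats random isometries by more than a constant factor in $L$.
\end{enumerate}

The constants above deteriorate as the dimension grows. In high dimension a different argument gives the leading constant.

\begin{theorem}\label{thm:high}
In Case I let $d\to\infty$, $\rho=N/d\to\infty$ and $\log(L\rho)=o(d)$. Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $d\le m\le(1-\varepsilon)\,d\log(L\rho)/\log\rho$, then $\pb\to0$ for every sequence of arrangements.
\item[(b)] If $m\ge(1+\varepsilon)\,d\log(LN)/\log\rho$, then $\pb\to1$ for some sequence of arrangements.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $\pb\ge2\eta>0$ along a subsequence. Then at least $\eta L$ subspaces have $p_\ell\ge\eta$. Delete the others. Correct points stay correct, and $\log(L\rho)$ changes by $O(1)$, so the hypothesis still holds with $\varepsilon/2$. It therefore suffices to prove that $\min_\ell p_\ell\to0$.

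Replace $\R^m$ by the sum of the ranges of the $V_k$, which can only decrease $m$. Applying an invertible linear map to all points does not change the minimizers in \eqref{eq:lp}. So we may assume that
\[
\frac1L\sum_kV_kV_k^\top=I_m .
\]
Taking traces, as in the Welch bound \cite{Welch}, we find $\ell$ such that $H=V_\ell^\top V_\ell$ has trace at most $m$.

Let $h_1,\dots,h_d$ be the eigenvalues of $H$, let $\theta_i$ be the co-ordinates of $\theta$ in an eigenbasis, and put $w_i=(h_i+d^{-1/4}m/d)^{-1}$. Then $\theta^\top H^{-1}\theta\ge\sum_iw_i\theta_i^2$. By Jensen's inequality this sum has mean at least $(1+d^{-1/4})^{-1}d/m$. The $\theta_i^2$ are negatively correlated and have variance at most $2/d^2$, so the sum has variance at most $2d^{-1/2}(d/m)^2$. Hence
\[
\theta^\top H^{-1}\theta\ge(1-o(1))\,d/m
\]
with probability tending to one.

Suppose that this holds, that the conclusions of Lemma \ref{lem:high} hold, and that the point is correct. The vector $\nu$ of (D1) satisfies $V_\ell^\top\nu=\lambda$, so $|\nu|^2\ge\lambda^\top H^{-1}\lambda$. It also satisfies $V_k^\top\nu\in Q_k$ for all $k$. The two parts of Lemma \ref{lem:high} now give
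\[
\frac{(1+o(1))\,d}{2\log(L\rho)}\ge\frac1L\sum_k|V_k^\top\nu|^2=|\nu|^2\ge R^2\,\theta^\top H^{-1}\theta\ge\frac{(1-o(1))\,d}{2\log\rho}\cdot\frac dm .
\]
This contradicts the bound on $m$. Thus $p_\ell\to0$.

(b) This is the argument of \cite{SC} with a sharp bound on $R$. Use random isometries as in Theorem \ref{thm:cap}. By Lemma \ref{lem:high}(i) and \eqref{eq:cap2}, with probability tending to one we have $\sigma_m(1/R)\le2(LN)^{-1-\varepsilon/2}$. A union bound over the foreign points and (D2) finish the proof.
\end{proof}

\textbf{Implications of Theorem \ref{thm:high}}:
\begin{enumerate}
\item The two bounds agree to first order when $\log d=o(\log(L\rho))$. So the constant in (a) cannot be improved.
\item Part (a) includes complete data, $m=n$. When $\rho\ge d^{\beta}$ for a fixed $\beta>0$, it shows that no arrangement improves on the dimension requirement of \cite[Theorem 1.2]{SC} by more than a constant factor.
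\end{enumerate}

\subsection{Case II}
We return to $m=d$ and let the other points miss entries inside $\Omega$. The algorithm now has less information than in Theorem \ref{thm:chance}. Nevertheless it can do much better.

\textbf{Assumption}: We have $d=rb$ with integers $r\ge2$ and $b\ge3$, which is possible for every composite $d\ge6$. The set $\Omega$ is divided into $b$ blocks of size $r$. Each of the other points misses one uniformly random block and is observed on the rest of $\Omega$.

\begin{theorem}\label{thm:ex}
Under this assumption, for every $\eta>0$ there are $c_0>0$ and $N_0$, depending only on $d$ and $\eta$, with the following property. If $N\ge N_0$ and
\[
L\le c_0N^{(r-1)(b-2)/(d-1)},
\]
then some arrangement of invertible $d\times d$ matrices has $\pb\ge1-\eta$.
\end{theorem}

\begin{proof}
We first use matrices of rank $r$ and perturb them at the end. For $a\in\R^d$ let $z\in\R^r$ denote its first $r$ entries. Define
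\[
V_\ell^0a=(O_1^{(\ell)}z,\dots,O_b^{(\ell)}z),
\]
where the $O_i^{(\ell)}$ are independent, uniformly random orthogonal $r\times r$ matrices.

\emph{The own dual.} Fix $\ell$. For $\nu=(\nu_1,\dots,\nu_b)$ put $w_i=O_i^{(\ell)\top}\nu_i$ and $\lambda_t=\sum_{i\ne t}w_i$. This change of variables is invertible, since
\begin{equation}\label{eq:inv}
w_i=\frac1{b-1}\sum_{t=1}^b\lambda_t-\lambda_i .
\end{equation}
An own point $j$ that misses block $t$ imposes $|\ip{\lambda_t}{z_j}|\le1$. The objective is $(b-1)^{-1}\sum_t\ip{\lambda_t}{z_0}$. So the own dual splits into $b$ programs in $\R^r$.

Let $F$ be the event that each block is missed by at least $r$ own points. Up to a null set, $F$ is the event that the own primal is feasible. For large $N$ we have $\PP(F)\ge1-\eta/4$. On $F$, almost surely, the own dual has a bounded feasible set and a unique solution $\nu$.

A new own point would violate its constraint at $\nu$ with probability $b^{-1}\sum_t\sigma_d(1/|\lambda_t|)$. By Lemma \ref{lem:samp}(a), Markov's inequality and \eqref{eq:cap}, outside a further event of probability $\eta/4$ we have
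\[
|\lambda_t|\le1+\delta\ \text{ for all }t,\qquad \delta=C(\eta N)^{-2/(d-1)},
\]
where $\delta$ is small for large $N$.

The unit vector $\hat z=z_0/|z_0|$ is feasible in each of the $b$ programs, so $\ip{\lambda_t}{\hat z}\ge1$. Thus the component of $\lambda_t$ along $\hat z$ lies in $[1,1+\delta]$, and the orthogonal component has norm at most $\sqrt{3\delta}$. By \eqref{eq:inv}, $w_i$ has component $(b-1)^{-1}+O(\delta)$ along $\hat z$ and an orthogonal component of norm $O(\sqrt\delta)$. Hence
\begin{equation}\label{eq:blocks}
|\nu_i|=|w_i|=\frac{1}{b-1}+O(\delta),\qquad i=1,\dots,b .
\end{equation}

\emph{The foreign points.} A foreign point $y$ that misses block $t$ has blocks $|z'|\xi_i$ for $i\ne t$. Here $z'$ comes from its coefficient vector, and the $\xi_i$ are independent, uniform on $S^{r-1}$, and independent of $z'$ and $\nu$. With $\hat\nu_i=\nu_i/|\nu_i|$, \eqref{eq:blocks} gives
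\[
|\ip{\nu}{y}|\le(1+C\delta)\,|z'|\cdot\frac1{b-1}\sum_{i\ne t}|\ip{\hat\nu_i}{\xi_i}| .
\]
This can reach $1$ only if $|z'|\ge1-C\delta$ and $|\ip{\hat\nu_i}{\xi_i}|\ge1-C\delta$ for all $i\ne t$. The variable $1-|z'|^2$ has the law $\mathrm{Beta}((d-r)/2,r/2)$. Together with \eqref{eq:cap}, this bounds the probability by
\[
C\delta^{(d-r)/2}\,\delta^{(r-1)(b-1)/2}=C\delta^{(d-1)/2}\,\delta^{(r-1)(b-2)/2}.
\]
Summing over the foreign points gives at most $C\eta^{-1}L(\eta N)^{-(r-1)(b-2)/(d-1)}$, which is below $\eta/4$ if $c_0$ is small.

Call an outcome \emph{good} if the own dual has a bounded feasible set and a unique solution, and this solution satisfies all foreign constraints strictly. We can fix the matrices $O_i^{(k)}$ so that the probability of a good outcome, averaged over $\ell$, is at least $1-3\eta/4$.

\emph{Restoring the rank.} Let $V_k^\epsilon=V_k^0+\epsilon I$. These matrices are invertible for all small $\epsilon>0$. Fix a good outcome and let $\epsilon\to0$. The own points span $\R^d$ at $\epsilon=0$, so the perturbed own duals have uniformly bounded feasible sets, and they have solutions $\nu^\epsilon$. Any limit point of $\nu^\epsilon$ is feasible at $\epsilon=0$. It is also optimal, because $(1-o(1))\nu$ is feasible for the perturbed program. Hence $\nu^\epsilon\to\nu$, and (D2) applies for all small $\epsilon$. By Fatou's lemma, $\liminf_{\epsilon\to0}\pb\ge1-3\eta/4$.
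\end{proof}

\textbf{Implications of Theorem \ref{thm:ex}}:
\begin{enumerate}
\item For these same subspaces, revealing the erased entries lowers $\pb$ from at least $1-\eta$ to at most $1/L$, by Theorem \ref{thm:chance}.
\item The matrices $V_\ell$ meet the invertibility assumption of \cite{WAA}, but they are badly conditioned. With complete own points, fitting the weak directions of $x$ requires coefficients that do not shrink with $\epsilon$. Zero-filled own points fit these directions at a cost of $O(\epsilon)$.
\end{enumerate}

\subsection{Case III}
We now bound what any sampling law can achieve. As noted in \cite{WAA}, the dual direction need not be uniform once the patterns differ. We use exchangeability in place of rotation invariance. The result covers Case II as well.

\begin{theorem}\label{thm:all}
Fix $m\ge d$. For every arrangement and all laws of the sampling patterns,
\[
\pb\le C\left(\frac{N^{(m-1)/(d-1)}}{L}\right)^{1/(\alpha+2)} .
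\]
\end{theorem}

\begin{proof}
Assume $\pb>0$ and put $u=\pb/8$. Draw $N+1$ points from each subspace, all with random patterns, then zero-fill them and restrict them to $\Omega$. A point of subspace $\ell$ has the form $y=Wa$, where $W$ is $V_\ell$ with a random set of rows replaced by zeros. Call $y$ \emph{exposed} if some $\nu$ has $|\ip{\nu}{y}|\ge1+\delta$ and $|\ip{\nu}{y'}|\le1$ for all other points $y'$. By Lemma \ref{lem:pack}, at most $B(m,\delta)$ points are exposed.

For $t\ge0$ and $0<\delta\le1$ we have $(1-t)_+\le(1-(1+\delta)t)_++\delta$. So \eqref{eq:cap} gives a constant $C_1\ge1$ such that
\begin{equation}\label{eq:margin}
\sigma_d(t)\le C_1\sigma_d((1+\delta)t)+C_1\delta^{(d-1)/2}.
\end{equation}
Choose $\delta$ so that $\delta^{(d-1)/2}=u/(2C_1N)$.

Fix a point $y$ of subspace $\ell$. Set it aside, and replace it by a new point of the same subspace observed on $\Omega$. The new point is correct with probability $p_\ell$. In that event let $\nu$ be the solution of least norm of its full dual. This $\nu$ also solves the own dual, and it does not depend on $y$. By Lemma \ref{lem:samp}(b), with probability at least $p_\ell-4u$ the new point is correct and
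\[
\E_W\,\sigma_d(1/|W^\top\nu|)>u/N .
\]
For such $\nu$, \eqref{eq:margin} shows that $|\ip{\nu}{y}|>1+\delta$ with conditional probability at least $u/(2C_1N)$. When this happens, $y$ is exposed. Summing over all $L(N+1)$ points gives
\[
L(\pb-4u)\frac{u}{2C_1}\le B(m,\delta)\le C(N/u)^{\alpha}.
\]
Since $u=\pb/8$, this says that $\pb^{\,\alpha+2}\le CN^\alpha/L$.
\end{proof}

\textbf{Implications of Theorem \ref{thm:all}}:
\begin{enumerate}
\item From $m$ entries, SSC-LP separates $O(N^{(m-1)/(d-1)})$ subspaces. Random patterns gain at most a factor $O(N)$ over Case I, even if their laws depend on the subspace.
\item For $m=d$ the bound is $O(N)$. If $d=2r^2$ and $b=2r$, the exponent in Theorem \ref{thm:ex} is at least $1-\sqrt{8/d}$. So the exponent $1$ cannot be replaced by a smaller number that is independent of $d$.
\end{enumerate}

\section{Conclusions}
This paper bounds the number of subspaces that SSC-LP separates in the semi-random model, over all arrangements. With a common sampling pattern and fixed dimensions, this number is one for $m=d$ and has order $N^{(m-d)/(d-1)}$ for $m>d$. Independent random patterns can increase it by a factor of at most $O(N)$, and for $m=d$ with composite $d\ge6$ they can increase it by a power of $N$.

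We have not determined the exact exponent in Cases II and III. Our results also concern the support of the coefficients, and they leave open how many false connections the spectral step can repair.

\section{Appendix}
The first lemma is a packing bound, which we do not claim as new. Its proof uses the device of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}, who move boundary points along normals to an enclosing sphere. Rank bounds for related matrices appear in \cite{Alon}.

\begin{lemma}\label{lem:pack}
Let $0<\delta\le1$. If $x_i,\nu_i\in\R^m$, $1\le i\le M$, satisfy $\ip{\nu_i}{x_i}\ge1+\delta$ and $|\ip{\nu_i}{x_j}|\le1$ for $i\ne j$, then $M\le B(m,\delta)$.
\end{lemma}

\begin{proof}
Rescale the $\nu_i$ so that $\ip{\nu_i}{x_i}=1$ and $|\ip{\nu_i}{x_j}|\le1-\delta/2$. Since $B$ increases with $m$, we may assume that the $x_i$ span $\R^m$. John's theorem \cite{John} states that a symmetric convex body has a linear image lying between two centred balls whose radii have ratio $\sqrt m$. Apply it to $\mathrm{conv}\{\pm x_i\}$ with radii $m^{-1/4}$ and $m^{1/4}$, and transform the $\nu_i$ by the inverse transpose. Then $|x_i|\le m^{1/4}$ and $|\nu_i|\le m^{1/4}$.

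Choose $t_i>0$ so that $z_i=x_i+t_i\nu_i$ has norm $2m^{1/4}$. Then $t_i\ge1$, and for $i\ne j$,
\[
|z_i-z_j|^2\ge4\ip{x_i-x_j}{t_i\nu_i-t_j\nu_j}\ge2(t_i+t_j)\delta\ge4\delta .
\]
The open balls of radius $\sqrt\delta$ about the $z_i$ are disjoint and lie in the shell with radii $2m^{1/4}\pm\sqrt\delta$. Comparing volumes gives $M\delta^{m/2}\le2m\sqrt\delta\,(3m^{1/4})^{m-1}$.
\end{proof}

Part (a) of the next lemma is the sampling lemma of randomized linear programming \cite{GW}. Part (b) is a bound in the opposite direction. Related results on the law of the violation probability appear in \cite{CG}.

\begin{lemma}\label{lem:samp}
Let $y=Wa$, where $a$ is uniform on $S^{d-1}$, $d\ge2$, and $W$ is an independent random $m\times d$ matrix of any rank. Let $y_1,\dots,y_N$ be independent copies of $y$, and let $x\ne0$ be independent of them. On the event $F$ that the first program in \eqref{eq:lp} is feasible, let $\nu$ be a solution of the dual, possibly selected using further randomness. For a fixed vector $v$ put $\varphi(v)=\PP(|\ip{v}{y}|>1)$.
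\begin{enumerate}
\item[(a)] If the dual solution is almost surely unique on $F$, then $\E[\varphi(\nu)1_F]\le m/(N+1)$.
\item[(b)] In all cases, $\PP(F\text{ and }\varphi(\nu)\le u/N)\le4u$ for every $u>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Add an independent copy $y_{N+1}$. If $F$ holds and $|\ip{\nu}{y_{N+1}}|>1$, then by uniqueness the optimal value drops. So index $N+1$ belongs to the support of every minimizer of the enlarged primal. Some minimizer has at most $m$ non-zero entries, so at most $m$ indices have this property. The claim follows by exchangeability.

(b) Condition on $x$. Let $f(S)\in(0,\infty]$ be the primal value for the sample $S=(y_1,\dots,y_N)$. We first show that $\PP(f(S)=\tau)=0$ for every finite $\tau$.

If $f(S)=\tau$, there are a set $J$ of linearly independent points, signs $s_i$ and weights $c_i>0$ such that $(x,\tau)=\sum_{i\in J}c_i(s_iy_i,1)$ in $\R^{m+1}$. Fix $J$, the signs and one index $j\in J$, and condition on everything except $a_j$. The event requires that $x$ and the $y_i$, $i\in J\setminus\{j\}$, be linearly independent. It also requires
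\[
(s_jW_ja_j,1)\in\mathrm{span}\big\{(x,\tau),\ (s_iy_i,1):i\in J\setminus\{j\}\big\}.
\]
By the linear independence, this span does not contain $(0,1)$. So the admissible $a_j$ lie in an affine subspace of $\R^d$ that omits the origin, and such a set has spherical measure zero. A finite union over $J$ and the signs proves the assertion.

Now take $M=\lfloor1/(2u)\rfloor$ further independent samples $S_1,\dots,S_M$. Given $F$ and $\varphi(\nu)\le u/N$, the vector $\nu$ is dual feasible for all of them with probability at least $1-Mu\ge1/2$. In that case $f(S_i)\ge\ip{\nu}{x}=f(S)$ for every $i$. Finite values almost surely do not tie, so $f(S)$ is finite and smallest with probability at most $1/(M+1)\le2u$. The claim follows.
\end{proof}

The last lemma is proved by union bounds over vertices, a classical method for random polytopes (see \cite{AG}). Part (i) is of that classical type. Part (ii) pools the points of all the subspaces.

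\begin{lemma}\label{lem:high}
Let $d\to\infty$, $\rho\to\infty$ and $\Lambda=\log(L\rho)=o(d)$. The following hold with probability tending to one.
\begin{enumerate}
\item[(i)] Every vertex $\lambda$ of every $Q_k$ has $|\lambda|^2=(1+o(1))\,d/(2\log\rho)$.
\item[(ii)] Let a sequence of arrangements be given, with $d\le m\le d\Lambda$ and with the ranges of the $V_k$ spanning $\R^m$. Then every $\nu$ in $Q=\{\nu:V_k^\top\nu\in Q_k\text{ for all }k\}$ has $L^{-1}\sum_k|V_k^\top\nu|^2\le(1+o(1))\,d/(2\Lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\eta>0$. The set $Q$ is almost surely a bounded polytope, cut out by $LN$ independent points. The expected number of constraints violated by a fixed $\nu$ is
\[
\Phi(\nu)=N\sum_k\sigma_d(1/|V_k^\top\nu|).
\]
Each vertex is determined by $m$ linearly independent points and their signs. There are at most $(2eLN/m)^m\le(2eL\rho)^m$ choices. Given the chosen points, the resulting $\nu$ satisfies the remaining constraints with probability at most $e^{m-\Phi(\nu)}$. So, except with probability $e^{-m}$,
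\begin{equation}\label{eq:phi}
\Phi(\nu)\le m(\Lambda+4)\quad\text{for every vertex }\nu\text{ of }Q .
\end{equation}

(i) Apply \eqref{eq:phi} with one subspace, $m=d$ and $V=I$. Except with probability $e^{-d}$, all vertices of $Q_k$ satisfy $\rho\,\sigma_d(1/|\lambda|)\le\log\rho+4$. If $|\lambda|^2\ge(1+\eta)d/(2\log\rho)$, then by \eqref{eq:cap2} the left side is at least $\rho^{\eta/(1+\eta)-o(1)}$. This proves the upper bound.

For the lower bound, each vertex satisfies $\ip{\lambda}{Z}=d$ for a signed sum $Z$ of $d$ distinct coefficient vectors. There are at most $(2e\rho)^d$ such sums. The standard bound $\E e^{\ip{t}{a}}\le e^{|t|^2/(2d)}$ gives $\E e^{\ip{t}{Z}}\le e^{|t|^2/2}$ for each of them. Averaging over a Gaussian $t$ with covariance $(1-\eta)I$ yields $\E e^{(1-\eta)|Z|^2/2}\le\eta^{-d/2}$. Hence the probability that some sum has $|Z|^2\ge2d\log\rho/(1-2\eta)$ is at most
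\[
\big(2e\,\eta^{-1/2}\rho^{-\eta/(1-2\eta)}\big)^d,
\]
which is at most $e^{-d}$ for large $\rho$. Otherwise every vertex has $|\lambda|^2\ge d^2/|Z|^2\ge(1-2\eta)d/(2\log\rho)$. Since $Le^{-d}\to0$, both bounds hold for all $k$ at once.

(ii) By convexity it suffices to consider a vertex $\nu$. Put $r_k=|V_k^\top\nu|$ and $\tau=d/(2\Lambda)$. By (i), $r_k^2\le d$ for all $k$. Suppose that the mean of the $r_k^2$ is at least $(1+2\eta)\tau$. Then a fraction at least $\eta\tau/d=\eta/(2\Lambda)$ of the indices have $r_k^2\ge(1+\eta)\tau$. By \eqref{eq:cap2} and $LN=de^{\Lambda}$,
\[
\Phi(\nu)\ge\frac{\eta}{2\Lambda}\,LN\,e^{-(1+o(1))\Lambda/(1+\eta)}=d\,e^{(\eta/(1+\eta)-o(1))\Lambda}.
\]
This contradicts \eqref{eq:phi}, whose right side is at most $d\Lambda(\Lambda+4)$. Since $\eta$ was arbitrary, the lemma follows.
\end{proof}

\end{document}
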